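\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\JD}{J^\Delta_{\delta,f}}

\begin{document}

\title{A note on the sketching complexity of the\\ submodular Jaccard distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every nonnegative, monotone, submodular function on $n$ elements that is known in advance, and every $c\ge2$, randomized signatures of $O((n/c^3)\log c+\log n)$ bits distinguish sets at submodular Jaccard distance at most $\theta$ from sets at distance more than $c\theta$. Some matroid rank functions require $\Omega(n/c^3)-O(\log n)$ bits, even with interaction. The exponent of $c$ drops from $3$ to $2$ if the function is merely subadditive, or if it is accessible only through polynomially many value queries.
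\end{abstract}

\noindent
The Jaccard distance $|A\triangle B|/|A\cup B|$ owes much of its use in retrieval and data mining to two facts: it is a metric, and it can be estimated from short signatures computed separately for $A$ and $B$ \cite{broder}. Kosub \cite{kosub} extended the first fact to every nonnegative, monotone, submodular set function $f$. He considered the two candidates
\[
J_{\delta,f}(A,B)=_{\rm def}1-\frac{f(A\cap B)}{f(A\cup B)},\qquad
\JD(A,B)=_{\rm def}\frac{f(A\triangle B)-f(\emptyset)}{f(A\cup B)},
\]
both taken to be $0$ if $f(A\cup B)=0$, and showed that only the second always satisfies the triangle inequality. We call it the {\em submodular Jaccard distance}. Related work treats its numerator \cite{gillenwater}, its extension to lattices \cite{badica}, and the connection between submodularity and hashing \cite{berman}.

Less is known about the second fact. For modular $f$, a constant number of random parities tests the numerator against a threshold up to a constant factor \cite{kor}. Every normalized, monotone, submodular function on $n$ elements is within a factor $O(\sqrt n\log n)$ of the square root of a modular function \cite{ghim}, so short signatures achieve that factor in general. We are not aware of a better general guarantee. The closest work is that of Yaroslavtsev and Zhou \cite{yz}, who study parity sketches with small mean squared error for several classes of submodular functions. Trade-offs between length and approximation factor are known for $\ell_\infty$ \cite{bjks} and for symmetric norms in streams \cite{blasiok}; there, a factor $c$ saves a factor of about $c^2$ in length. (The sketches of \cite{badanidiyuru} solve a different problem: they compress $f$, whereas we compress its arguments.)

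This note determines the worst-case trade-off for the submodular Jaccard distance. Up to a factor $O(\log c)$ and an additive $O(\log n)$, a threshold test with gap $c$ costs $n/c^3$ bits (Theorems \ref{thm:upper} and \ref{thm:lower}). In particular, $O(\log n)$ bits suffice for $c=n^{1/3}$. The same law governs the memory needed to test a monotone submodular function of the distinct elements of a stream (Corollary \ref{cor:stream}). The upper bounds allow arbitrary preprocessing of $f$. Both this preprocessing and submodularity are needed: without either one, the answer is $n/c^2$ up to logarithmic terms (Theorem \ref{thm:square}).

Let $X$ be a ground set of $n\ge2$ elements. A set function $g$ on $X$ is {\em normalized} if $g(\emptyset)=0$ and {\em monotone} if $A\subseteq B$ implies $g(A)\le g(B)$. It is {\em submodular} if always $g(A\cup B)+g(A\cap B)\le g(A)+g(B)$, and {\em subadditive} if always $g(A\cup B)\le g(A)+g(B)$. A monotone, submodular function satisfies
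\begin{equation}\label{eq:dr}
g(U\cup Q)-g(U)\le g(U'\cup Q)-g(U')\qquad\text{for all $U'\subseteq U$ and all $Q$.}
\end{equation}
If it is also normalized, then it is subadditive. Matroid rank functions are the normalized, submodular functions that grow by $0$ or $1$ whenever an element is added (cf.\ \cite{schrijver}).

Fix $f$, a factor $c\ge2$, and a threshold $\theta>0$. A pair $(A,B)$ is {\em near} if $\JD(A,B)\le\theta$ and {\em far} if $\JD(A,B)>c\theta$. A {\em signature scheme} of length $s$ is a random map $\sigma:{\cal P}(X)\to\{0,1\}^s$ together with a referee. The referee sees $\sigma(A)$, $\sigma(B)$, and the random choices, and must classify each near or far pair correctly with probability at least $2/3$. More generally, in a {\em protocol}, two players holding $A$ and $B$ exchange messages using shared randomness, and the referee sees the transcript. Unless stated otherwise, schemes and protocols may depend on $f,c,\theta$ in any way. All implied constants are absolute.

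We begin with the upper bound, which reduces to a sampling problem. Let $g$ be normalized and monotone, and let $t\ge2$ be an integer. Call a set $S$ {\em cheap} if $g(S)\le1$. Consider a random triple $(W,T,{\cal D})$, where $W,T\subseteq X$ and ${\cal D}$ is a family of sets with at most $m$ elements each. A set $S$ {\em passes} if
\[
S\cap W=\emptyset\qquad\text{and}\qquad S\cap T\in{\cal D}.
\]
The triple is a {\em $t$-filter of size $m$} for $g$ if every cheap set passes with probability at least $0.85$, and every $S$ with $g(S)\ge200t$ passes with probability at most $0.15$. The size $m$ need not be an integer.

Our sampling probabilities come from the following lemma. It is the optimality condition for the entropy of a convex corner \cite{cklms}.

\begin{lemma}\label{lem:entropy}
Let $g$ be normalized and monotone, and let $X_0=\{i\in X: g(\{i\})\le1\}$. There is a distribution on cheap sets $C$ whose marginals $a_i=\Pr[i\in C]$ are positive on $X_0$ and satisfy
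\[
\sum_{i\in S}\frac1{a_i}\le n\qquad\text{for every cheap set $S$.}
\]
\end{lemma}

\begin{proof}
Choose the distribution to maximize $\prod_{i\in X_0}a_i$. The maximum is positive because the singletons of $X_0$ are cheap. A cheap set $S$ lies in $X_0$. The derivative of $\sum_{i\in X_0}\ln a_i$ in the direction of the point mass at $S$ is $\sum_{i\in S}1/a_i-|X_0|$, and it cannot be positive.
\end{proof}

The next lemma is the main step. We contract a union of fewer than $t$ random cheap sets. This barely affects a set of large value. A cheap set, however, is left with expected value at most $1/t$ inside a further random cheap set, and a small sample detects the difference.

\begin{lemma}\label{lem:filter}
For every integer $t\ge2$, every normalized, monotone, submodular function $g$ has a $t$-filter of size $40n/t^3$.
\end{lemma}

\begin{proof}
Take the distribution of Lemma \ref{lem:entropy}, and order $X_0$ by nondecreasing $a_i$. Call $i\in X_0$ {\em frequent} if $a_i>1/t$, {\em rare} if $a_i<1/t^2$, and {\em middle} otherwise. For middle $i$ put
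\[
p_i=_{\rm def}\frac1{t^2a_i},\qquad N_i=_{\rm def}\Bigl\lceil\frac1{ta_i}\Bigr\rceil .
\]
Then $p_i\le1$, $1\le N_i\le t$, and
\begin{equation}\label{eq:par}
a_ip_i=\frac1{t^2},\qquad N_i\le\frac2{ta_i},\qquad \frac t{N_i}\le\frac1{p_i}.
\end{equation}

Draw independent samples $C'_1,\dots,C'_t,C_1,\dots,C_t$ from the distribution, and write $U_k=C'_1\cup\dots\cup C'_k$. Let $U=U_k$ for a uniformly random $k\in\{0,\dots,t-1\}$, and define
\[
h(Q)=_{\rm def}g(U\cup Q)-g(U).
\]
The function $h$ is normalized, monotone, and submodular. Since $g(U)\le t$, we have $g-t\le h\le g$. For $i\in Q\subseteq X_0$ define the greedy weight
\[
w_Q(i)=_{\rm def}h(\{j\in Q:j\le i\})-h(\{j\in Q:j<i\}).
\]
By telescoping and (\ref{eq:dr}),
\begin{equation}\label{eq:greedy}
\sum_{i\in Q}w_Q(i)=h(Q),\qquad 0\le w_S(i)\le w_Q(i)\quad\text{for $i\in Q\subseteq S\subseteq X_0$.}
\end{equation}

The remaining choices use fresh, independent randomness. Let $T_0$ contain each rare element with probability $1/t$. For $\ell=1,\dots,t$, let $R_\ell$ contain each middle element $i$ of $C_\ell$ with probability $p_i$, let $T_\ell=\{i\in R_\ell:\ell\le N_i\}$, and let $\xi_\ell$ be uniform in $[0,20]$. Put
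\[
T=_{\rm def}\bigcup_{\ell=0}^tT_\ell,\qquad
W=_{\rm def}(X\setminus X_0)\cup\bigcup_{\ell=1}^t\{i\in C_\ell:h(\{i\})>\xi_\ell\},
\]
\[
Z(S)=_{\rm def}\sum_{\ell=1}^t\ \sum_{i\in S\cap T_\ell}\frac t{N_i}\,w_{S\cap T_\ell}(i).
\]
Note that $Z(S)=Z(S\cap T)$. Let ${\cal D}$ consist of the sets $Q\subseteq T$ with
\[
|Q|\le 40n/t^3,\qquad g(Q\cap T_0)\le1,\qquad Z(Q)\le20 .
\]

{\em Suppose that $S$ is cheap.} By (\ref{eq:dr}),
\[
g\bigl(U_k\cup(S\cap C'_{k+1})\bigr)-g(U_k)\le g(S\cap U_{k+1})-g(S\cap U_k).
\]
The right-hand sides for $k=0,\dots,t-1$ sum to at most $g(S)\le1$. As $(U_k,C'_{k+1})$ and $(U_k,C_1)$ have the same distribution, we get
\begin{equation}\label{eq:key}
\E\,h(S\cap C_1)\le 1/t .
\end{equation}
The condition $g(S\cap T_0)\le1$ always holds. We show that each of the other three conditions fails with probability at most $1/20$.

First, $S\subseteq X_0$, and round $\ell$ puts an element of $S$ into $W$ only if $\xi_\ell<h(S\cap C_\ell)$. Hence (\ref{eq:key}) gives $\Pr[S\cap W\ne\emptyset]\le1/20$.

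Second, a middle element $i$ lies in $T$ with probability at most $N_ia_ip_i\le2/(t^3a_i)$. A rare element lies in $T$ with probability $1/t\le1/(t^3a_i)$, and a frequent element never does. Lemma \ref{lem:entropy} gives $\E|S\cap T|\le2n/t^3$, and Markov's inequality applies.

Third, if $i\in S\cap T_\ell$, then every middle $j<i$ has $N_j\ge N_i\ge\ell$. Thus $w_{S\cap T_\ell}(i)=w_{S\cap R_\ell}(i)$. Given $U$, the sets $R_\ell$ are identically distributed, and $i$ is eligible in exactly $N_i$ rounds. Therefore
\[
\E Z(S)=t\,\E\sum_{i\in S\cap R_1}w_{S\cap R_1}(i)=t\,\E\,h(S\cap R_1)\le1
\]
by (\ref{eq:greedy}) and (\ref{eq:key}), and Markov's inequality applies again. So $S$ passes with probability at least $0.85$.

{\em Suppose that $g(S)\ge200t$.} We may assume $S\subseteq X_0$, since otherwise $S$ meets $W$. Condition on $U$. Put $w_i=w_S(i)$ for $i\in S$ and $w_i=0$ otherwise, and write $w(Q)=\sum_{i\in Q}w_i$. By (\ref{eq:greedy}),
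\[
w(S)=h(S)\ge199t,\qquad w(Q)\le h(S\cap Q)\le g(S\cap Q)\quad\text{for all $Q$.}
\]
In particular, $w_i\le1$ for all $i$, and $w(C)\le1$ for every cheap $C$. The frequent elements have total weight at most $t\sum_ia_iw_i=t\,\E\,w(C_1)\le t$. Call a middle element {\em heavy} if $w_i>p_i$ and {\em light} otherwise. Then the heavy, the light, or the rare elements have total weight at least $60t$.

Assume that the heavy elements do. For every cheap $C$, the bound $w(C)\le1$ gives
\[
\max_{i\in S\cap C}h(\{i\})\ \ge\ \max_{i\in C}w_i\ \ge\ \sum_{i\in C}w_i^2\ \ge\sum_{i\in C\text{ heavy}}p_iw_i,
\]
where an empty maximum is $0$. For $C=C_\ell$, the last sum has expectation at least $60t/t^2$ by (\ref{eq:par}). Since the first maximum is at most $1$, each round puts an element of $S$ into $W$ with probability at least $3/t$. The rounds are independent, so $S$ passes with probability at most $e^{-3}<0.15$.

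Assume next that the light elements have weight at least $60t$. Let $V_\ell$ be the sum of $(t/N_i)w_i$ over the light $i\in T_\ell$, and let $V=\sum_{\ell=1}^tV_\ell$. By (\ref{eq:greedy}) we have $V\le Z(S)$, and by (\ref{eq:par}),
\[
\E V=\sum_{i\text{ light}}t\,a_ip_iw_i\ge60 .
\]
Given $C_\ell$, the variable $V_\ell$ is a sum of independent, nonnegative terms, each at most $w_i/p_i\le1$. Its conditional mean is at most $w(C_\ell)\le1$, again by (\ref{eq:par}). Hence $\E[V_\ell^2\mid C_\ell]\le2\,\E[V_\ell\mid C_\ell]$. The $V_\ell$ are independent, so ${\rm Var}\,V\le2\,\E V$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr[V\le20]\le\Pr\bigl[|V-\E V|\ge\tfrac12\E V\bigr]\le8/\E V<0.15 ,
\end{equation}
and $S$ can pass only if $V\le20$.

Finally, assume that the rare elements have weight at least $60t$. Then $V=w(T_0)$ satisfies $V\le g(S\cap T_0)$, $\E V\ge60$, and ${\rm Var}\,V\le\E V$. So (\ref{eq:cheb}) holds again, and $S$ can pass only if $V\le1$.
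\end{proof}

Filters are turned into signatures by random parities, as in \cite{kor}.

\begin{lemma}\label{lem:sign}
Let $f$ be nonnegative and monotone, and let $g=f-f(\emptyset)$ be subadditive. Suppose that $g/\tau$ has a $t$-filter of size $m$ for every $\tau>0$, where $0<m\le n$. Then, for all $c\ge1600t$ and $\theta>0$, there is a signature scheme of length $O(m\log(en/m)+\log n)$.
\end{lemma}

\begin{proof}
Fix a filter. A {\em random parity} of a set $Q$ is $|Q\cap Y|\bmod2$ for a shared, uniformly random $Y\subseteq X$. Record five random parities of $A\cap W$ and $\lceil m\log_2(en/m)\rceil+5$ random parities of $A\cap T$. Adding the records of $A$ and $B$ modulo $2$ gives the record of $S=A\triangle B$. Accept if its first part is zero and its second part agrees with that of some member of ${\cal D}$. A passing set is always accepted. Since $|{\cal D}|\le(en/m)^m$, a set that does not pass is accepted with probability at most $1/32$. So, with error below $1/3$, the records for $g/\tau$ distinguish $g(S)\le\tau$ from $g(S)\ge200t\tau$.

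It remains to choose $\tau$. As $\JD\le1$, there are no far pairs unless $\theta<1/c$, which we assume. Write $D=f(A\cup B)$. Monotonicity and subadditivity give
\begin{equation}\label{eq:den}
f(A)\le D\le f(A)+g(S),
\end{equation}
and likewise for $B$. If $f(A)=f(B)=0$, the distance is $0$. If exactly one of these values is $0$, the distance is $1$. One bit per signature handles these cases.

Otherwise let $k_A=\lfloor\log_2f(A)\rfloor$ and $\tau_k=2^{k+2}\theta$. The signature of $A$ contains $k_A$ and the records of $A$ for $g/\tau_k$ with $k\in\{k_A,k_A+1\}$. The number $k_A$ takes $O(\log n)$ bits. Indeed, if $A\neq\emptyset$ and $i\in A$ maximizes $f(\{i\})$, then $f(\{i\})\le f(A)\le nf(\{i\})$, so it suffices to give $i$ and a small offset.

If $|k_A-k_B|>1$, the referee answers ``far''. Otherwise it takes the least $k$ common to both signatures, and answers ``near'' exactly if the records for $k$ are accepted. For a near pair, (\ref{eq:den}) gives $D/2\le f(A),f(B)\le D$. Hence a common $k$ exists, and $g(S)\le\theta D\le2\theta f(A)\le\tau_k$. For a far pair with a common $k$, we have $g(S)>c\theta f(A)\ge c\theta2^{k-1}\ge200t\tau_k$.
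\end{proof}

\begin{theorem}\label{thm:upper}
For every nonnegative, monotone, submodular function $f$ on $X$, every $c\ge2$, and every $\theta>0$, there is a signature scheme of length
\[
O\Bigl(\frac n{c^3}\log c+\log n\Bigr).
\]
\end{theorem}

\begin{proof}
If $c<8000$, use the set itself as its signature. Otherwise apply Lemmas \ref{lem:filter} and \ref{lem:sign} with $t=\lfloor c/1600\rfloor$ and $m=40n/t^3$.
\end{proof}

\noindent
{\em Remarks}: Three points complement the upper bound.
\begin{enumerate}
\item Threshold tests give estimates. For $0<\eta\le1/4$, use the thresholds $1,1/2,1/4,\dots$ down to the first one below $\eta$. Repeat each test $O(\log\log(1/\eta))$ times, take majorities, and output $c$ times the least threshold declared near. With probability at least $2/3$, the output lies between $\JD(A,B)$ and $2c\max\{\JD(A,B),\eta\}$.
\item The statistic $Z$ estimates the terms of a telescoping sum with different numbers of samples, as in multilevel Monte Carlo methods \cite{giles}. This treats all values of $a_i$ at once and avoids a logarithmic loss in the approximation factor.
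\item The other candidate, $J_{\delta,f}$, admits no such theorem. For $f(A)=\min\{1,|A|\}$ and non-empty sets, it equals $1$ if the sets are disjoint and $0$ otherwise. Any finite factor therefore requires $\Omega(n)$ bits, by the lower bound for set disjointness \cite{ks}. This supports the choice between the two candidates made in \cite{kosub}.
\end{enumerate}

We turn to the lower bound. The matroids in the next lemma are those of Balcan and Harvey \cite{bh}; we include a proof for the parameters we need. The subadditive case will be used in Theorem \ref{thm:square}. A {\em $p$-random set} contains each element independently with probability $p$.

\begin{lemma}\label{lem:hard}
Let $t\ge2$ and $b$ be integers with $200\le b\le n/(32t^2)$. Put $r=bt$, $p=4r/n$, and $M=\lfloor e^{b/20}\rfloor$, and let $R$ be a $p$-random set. For every finite, non-empty collection ${\cal T}$ of functions ${\cal P}(X)\to[-1,1]$, there are sets $H_1,\dots,H_M$ and a normalized, monotone, subadditive function $g\le r$ such that
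\begin{enumerate}
\item[(i)] $g(H_j)\le b$ for all $j$;
\item[(ii)] $\Pr[g(R)=r]\ge0.99$;
\item[(iii)] $\bigl|\frac1M\sum_j\varphi(H_j)-\E\varphi(R)\bigr|\le\sqrt{2\ln(8|{\cal T}|)/M}$ for all $\varphi\in{\cal T}$.
\end{enumerate}
If $b\le n/(1280t^3)$, then $g$ can be chosen to be a matroid rank function.
\end{lemma}

\begin{proof}
Let the $H_j$ be independent $p$-random sets. By Hoeffding's inequality, (iii) fails with probability at most $1/4$. By the Chernoff bound, some $H_j$ has more than $8r$ elements with probability at most $Me^{-4r/3}<1/4$. For $I\subseteq\{1,\dots,M\}$ write $H_I=\bigcup_{j\in I}H_j$. In the general case, fix an outcome avoiding both events and put
\[
g(S)=_{\rm def}\min\Bigl\{r,\ \min_I\bigl(|S\setminus H_I|+b|I|\bigr)\Bigr\}.
\]
This function is normalized, monotone, and subadditive, and it satisfies (i).

If $b\le n/(1280t^3)$, we also control the overlap $v(I)=\sum_{j\in I}|H_j|-|H_I|$. Let $1\le k=|I|\le4t$, so that $kp\le1$. Then $v(I)$ is a sum of $n$ independent copies of $\max\{Y-1,0\}$, where $Y$ is binomial with parameters $k$ and $p$. We have
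\[
\E\,e^{\max\{Y-1,0\}}\le1+\sum_{y\ge2}\frac{(kp)^ye^{y-1}}{y!}\le1+5(kp)^2 .
\]
Since $5nkp^2\le320t^3b^2/n\le b/4$, it follows that
\[
\Pr[v(I)>bk/2]\le e^{5nk^2p^2-bk/2}\le e^{-bk/4}.
\]
As $\sum_{k\ge1}M^ke^{-bk/4}<1/4$, we may choose the outcome so that, in addition, $v(I)\le b|I|/2$ whenever $|I|\le4t$. In this case define instead
\[
\Phi(S,I)=_{\rm def}|S\cup H_I|-\sum_{j\in I}(|H_j|-b),\qquad
g(S)=_{\rm def}\min\Bigl\{r,\ \min_{|I|\le4t}\Phi(S,I)\Bigr\}.
\]
For $|I|\le4t$,
\begin{equation}\label{eq:phi}
\Phi(S,I)=|S\setminus H_I|+b|I|-v(I)\ge|S\setminus H_I|+b|I|/2 .
\end{equation}
Hence $g$ is normalized. It grows by $0$ or $1$ when an element is added, and $g(H_j)\le\Phi(H_j,\{j\})=b$. If $g(S)=r$ or $g(S')=r$, the submodular inequality for $S,S'$ follows from monotonicity. Otherwise the two values are attained by index sets $I,I'$, each of size less than $2t$ by (\ref{eq:phi}). Then $I\cup I'$ is admissible, and
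\begin{align*}
g(S\cup S')+g(S\cap S')&\le\Phi(S\cup S',I\cup I')+\Phi(S\cap S',I\cap I')\\
&\le\Phi(S,I)+\Phi(S',I').
\end{align*}
The last step holds because the union of $S\cup H_I$ and $S'\cup H_{I'}$ is $S\cup S'\cup H_{I\cup I'}$, and their intersection contains $(S\cap S')\cup H_{I\cap I'}$. So $g$ is a matroid rank function.

It remains to prove (ii). In both constructions, $g(R)<r$ implies $|R\setminus H_I|<r$ for some $I$ with $|I|<2t$. For each such $I$ we have $|H_I|\le16tr\le n/2$. Thus $|R\setminus H_I|$ has mean at least $2r$, and it is below $r$ with probability at most $e^{-r/4}$. There are at most $(M+1)^{2t}\le e^{r/8}$ choices of $I$, and $e^{-r/8}\le0.01$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $c\ge2$, there is a matroid rank function $f$ on $X$ for which every protocol with threshold $\theta=1/(\lfloor c\rfloor+1)$ uses
\[
\Omega\Bigl(\frac n{c^3}\Bigr)-O(\log n)
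\]
bits. The same bound holds for the length of every signature scheme.
\end{theorem}

\begin{proof}
Let $t=\lfloor c\rfloor+1$ and $b=\lfloor n/(1280t^3)\rfloor$. The claim is trivial if $b<200$. Otherwise apply Lemma \ref{lem:hard} to the $2^n$ characters $\chi_Y(S)=(-1)^{|S\cap Y|}$, and let $f=g$. The error in (iii) is $\varepsilon=O(\sqrt{n/M})$.

Let $A$ be uniformly random and $B=A\triangle S$, with $S$ independent of $A$. In the first experiment, $S=H_j$ for a uniformly random $j$. In the second, $S=R$. As $p\le1/2$, monotonicity and (ii) give $g(A)=r$ with probability at least $0.99$. So, with this probability, the first experiment gives distance at most $b/r=\theta$. With the same probability, the second gives distance $1>c\theta$. The probabilities that a correct protocol answers ``near'' thus differ by at least $0.3$. Fix its random choices so that this remains true.

If the protocol uses at most $s$ bits, the pairs declared near form a disjoint union of at most $2^s$ rectangles (cf.\ \cite{kn}). Let $\alpha,\beta$ be the indicator functions of the sides of one rectangle. Fourier expansion gives
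\[
\E\bigl[\alpha(A)\beta(A\triangle S)\bigr]=\sum_{Y\subseteq X}\hat\alpha(Y)\,\hat\beta(Y)\,\E\chi_Y(S).
\]
By the Cauchy--Schwarz inequality and Parseval's identity, $\sum_Y|\hat\alpha(Y)\hat\beta(Y)|\le1$. So the probabilities of the rectangle in the two experiments differ by at most $\varepsilon$. Hence $2^s\varepsilon\ge0.3$, that is, $s\ge\Omega(b)-O(\log n)$. Finally, a signature scheme of length $s$ gives a protocol with $2s$ bits.
\end{proof}

In the following corollary, a streaming algorithm may depend on $g$ and has free access to a random string. Its memory is the number of bits kept between arrivals.

\begin{corollary}\label{cor:stream}
Let $g$ be normalized, monotone, and submodular, let $c\ge2$ and $\tau>0$, and let $S$ be the set of distinct elements of a stream over $X$. One pass and $O(1+(n/c^3)\log c)$ bits of memory suffice to distinguish $g(S)\le\tau$ from $g(S)>c\tau$ with probability at least $2/3$. For some matroid rank function and some $\tau$, this requires $\Omega(n/c^3)-O(\log n)$ bits.
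\end{corollary}

\begin{proof}
If $c<1000$, store $S$. Otherwise take the filter of Lemma \ref{lem:filter} for $g/\tau$ with $t=\lfloor c/200\rfloor$. Store the elements of $T$ seen so far, and enter a rejecting state once there are more than $40n/t^3$ of them or an element of $W$ arrives. At the end, test membership in ${\cal D}$.

For the lower bound, take $t,b$ as in Theorem \ref{thm:lower}, $\tau=b$, and $s=\lfloor b/20\rfloor$. We may assume that $b$ exceeds a large constant times $\log n$. Let ${\cal T}$ consist of the acceptance functions of all automata with $2^s$ states, run on the elements of $S$ in a fixed order. Counting transition tables gives $\ln|{\cal T}|=O(ns2^s)$. The error in Lemma \ref{lem:hard}(iii) is then $O\bigl(\sqrt{nb\,(2/e)^{b/20}}\bigr)<0.3$. By (i) and (ii), however, a correct algorithm with $s$ bits of memory yields, for some random string, an automaton that distinguishes $H_j$ from $R$ with advantage at least $0.3$.
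\end{proof}

\noindent
{\em Remarks}: The two bounds compare as follows.
\begin{enumerate}
\item Let $K\log n\le s\le n$ for a sufficiently large constant $K$. In the worst case over $f$ and $\theta$, the best factor achievable with $s$ bits lies between $\Omega((n/s)^{1/3})$ and $O((n\log n/s)^{1/3})$. This holds both for signatures and for interactive protocols.
\item We do not know whether the factor $\log c$ in Theorem \ref{thm:upper} is necessary. It arises only from naming the sampled elements.
\end{enumerate}

Finally, we show what the third power of $c$ depends on. For a normalized, monotone $g$, subadditivity is equivalent to the triangle inequality for $g(A\triangle B)$, and it gives only the second power. So does submodularity without preprocessing. In the {\em oracle model}, the players and the referee know $n,c,\theta$, and each learns about $f$ only by querying its values, which we take to be rational.

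\begin{theorem}\label{thm:square}
Let $c\ge2$.
\begin{enumerate}
\item[(a)] For every normalized, monotone, subadditive $f$ and every $\theta>0$, there is a signature scheme of length $O((n/c^2)\log c+\log n)$. For some such $f$ and $\theta$, every protocol uses $\Omega(n/c^2)-O(\log n)$ bits.
\item[(b)] In the oracle model, for every $\theta>0$, there is a polynomial-time signature scheme of length $O((1+n/c^2)\log n)$ that is correct for all nonnegative, monotone, submodular $f$. Conversely, for some $\theta$, every protocol that is correct for all matroid rank functions, uses $s$ bits, and makes at most $q\ge1$ queries per party satisfies
\[
s+\log_2q\ge\Omega(n/c^2)-O(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds, we may assume $c\ge8000$ and put $t=\lfloor c/1600\rfloor$. We construct a $t$-filter of size $m=20n/t^2$ for any normalized, monotone, subadditive $g$. Let $U$ minimize $g(U)-t|U|/n$. Comparison with $\emptyset$ gives $g(U)\le t$. Comparison with $U\cup S$ gives $|S\setminus U|\le n/t$ for every cheap $S$. Let $W=\{i:g(\{i\})>1\}$, let $T$ be a $(1/t)$-random subset of $X\setminus U$, and let ${\cal D}$ consist of the cheap sets with at most $m$ elements. By Markov's inequality, a cheap set passes with probability at least $0.95$.

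Now let $g(S)\ge200t$ and $S\cap W=\emptyset$, and put $Q=S\cap T$. In a uniformly random partition of $S\setminus U$ into $t$ labeled parts, each part is distributed as $Q$. So $\E g(Q)\ge g(S\setminus U)/t\ge199$. Following Schechtman \cite{schechtman}, we use Talagrand's two-point inequality \cite[Theorem 3.1.1]{talagrand}. It implies the following: if a random set $Q$ has independent elements, ${\cal C}$ is a non-empty family of sets, and $d(Q)=\min_{C,C'\in{\cal C}}|Q\setminus(C\cup C')|$, then
\[
\E\,2^{d(Q)}\le\Pr[Q\in{\cal C}]^{-2}.
\]
Take ${\cal C}$ to be the family of cheap sets. Then $g(Q)\le2+d(Q)$, and Jensen's inequality gives $\Pr[Q\in{\cal C}]\le2^{-98}$. So we have a filter, and Lemma \ref{lem:sign} proves the upper bound in (a).

For submodular $g$, all parties find the same $U$ by a deterministic polynomial-time minimization algorithm \cite{schrijver}. To avoid a search through ${\cal D}$, append to each record the syndrome of $A\cap T$ for a binary BCH code correcting $\lfloor m\rfloor$ errors. This is a linear function with $O(m\log n)$ bits, from which any set of at most $m$ elements can be recovered in polynomial time \cite{ms}. The referee decodes the sum of the two syndromes and tests only the resulting candidate, rejecting if there is none. Passing sets are still always accepted. This proves the upper bound in (b).

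For the lower bounds, let $t=\lfloor c\rfloor+1$, $\theta=1/t$, and $b=\lfloor n/(32t^2)\rfloor$, where we may assume $b\ge200$. The bound in (a) follows from the proof of Theorem \ref{thm:lower}, using the subadditive function of Lemma \ref{lem:hard}.

For (b), let $r=bt$ and $p=4r/n$, and let $R$ be $p$-random. We use the matroid rank functions with a hidden set from \cite{ghim,sf}:
\[
f_0(S)=_{\rm def}\min\{|S|,r\},\qquad f_R(S)=_{\rm def}\min\{|S|,\ r,\ b+|S\setminus R|\}.
\]
Let $A$ be uniformly random and independent of $R$, and let $B=A\triangle R$. With probability at least $0.99$, both $|R|\ge r$ and $|A\setminus R|\ge r$. Then $(A,B)$ is far under $f_0$ and near under $f_R$. Run the protocol with both oracles and the same random choices. The answers differ with probability at least $0.3$. Whenever they do, the run with $f_0$ queries a set $Y$ with $f_0(Y)\ne f_R(Y)$.

For a fixed $Y$, fix a subset $Y'$ of size $\min\{|Y|,r\}$. If $f_0(Y)\ne f_R(Y)$, then $|Y'\cap R|>b$. The mean of $|Y'\cap R|$ is at most $rp\le b/8$, so this has probability at most $(e/8)^b\le2^{-b}$.

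Fix the random choices of the protocol. In the run with $f_0$, the queries of the first player are determined by $A$ and the transcript. They therefore belong to a list of at most $2^sq$ sets that depends only on $A$. The second player has such a list depending only on $B$, and the referee has a fixed list. Each of $A$ and $B$, taken alone, is independent of $R$. Hence $3\cdot2^sq\cdot2^{-b}\ge0.3$, and so $s+\log_2q\ge b-4$.
\end{proof}

\noindent
{\em Remarks}: Two observations delimit the scope of the cubic bound.
\begin{enumerate}
\item The obstacle in (b) disappears if a list of the sets to be compared is given in advance. The proof of Lemma \ref{lem:filter} then needs the inequality of Lemma \ref{lem:entropy} only for the cheap symmetric differences of listed sets, and $2n$ in place of $n$ merely doubles the filter size. Start with the uniform distribution on the singletons of $X_0$. While some such difference $S$ has $\sum_{i\in S}1/a_i>2n$, mix in the point mass at $S$ with weight $1/(10n)$. Each step multiplies $\prod_ia_i$ by at least $0.9\cdot1.2$, so there are $O(n\log n)$ steps. With BCH decoding, this gives signatures of length $O((1+n/c^3)\log n)$ for the listed sets in polynomial time.
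\item The cubic bound does not extend from sets to vectors by way of the Lov\'asz extension. For $f(A)=\min\{1,|A|\}$, the resulting distance on nonnegative vectors is $\|x-y\|_\infty/\max\{\|x\|_\infty,\|y\|_\infty\}$. Distinguishing $\|x-y\|_\infty\le1$ from $\|x-y\|_\infty\ge t$ on $\{0,\dots,t\}^n$ takes $\Omega(n/t^2)$ bits \cite{bjks}, and one extra coordinate equal to $t$ makes the denominator constant.
\end{enumerate}

\end{document}
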